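# Hidden Nodes in Multi-relational Network Autoregression: Exact Minimax Exponents and a Phase Transition in the Panel Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network autoregressions are usually fitted to a sample of nodes, and the unsampled nodes confound the estimated effects. We determine the cost of this confounding for a matrix-valued series with a user network, a district network and latent groups on both. Any number of users may be hidden, and their links are arbitrary signed weights with bounded row sums. We assume stability, independent sub-Gaussian noise, no district-level covariates, spatial effects bounded away from zero, and spatially coherent district groups. The network of the $N$ districts is known and symmetric, and its spectrum fills an interval centered at zero. From $T$ transitions, the minimax error for the direct effect of one observed user on another is $N^{-\omega_S/2+o(1)}$ when $T=o(\log N)$. It is $(NT)^{-\omega_L/2+o(1)}$ when $C_0\log N\le T\le N^{O(1)}$. Both exponents are harmonic measures, of one slit between two discs and of two slits around one disc, and $0<\omega_S<\omega_L<1$. Examples show that consistency can fail if the district groups are interleaved, or if the district network is directed and $T$ is fixed.

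## 1. Introduction

Network autoregression explains the response of a node by the past responses of its neighbors (Zhu et al., 2017). Ren, Zhu, Xu and Ma (2026) extended it to arrays with one network on each mode and with coefficients shared within latent groups. The purpose of their group tensor network autoregression (GTNAR) is valid inference on several network effects at once. Its theory assumes that every node is observed.

Data rarely meet this assumption. The Yelp analysis of Ren et al. retains a few hundred active users per city, and a retained user may have friends outside the sample. A hidden user who influences two observed users can look like a link between them. With a single network, more data need not help: Section 2.2 gives two Gaussian systems with opposite direct effects and the same observed law.

A second network supplies new information. Each of its eigenvectors carries a copy of the user dynamics, with the persistence shifted in proportion to the eigenvalue. The confounding depends on this shift and vanishes when the shift is continued analytically to infinity. We ask how accurately *any* method can then recover a direct effect, and how the answer depends on the length of the panel.

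Our contributions are as follows. They hold under Assumptions 1–4, which require stability, independent noise, a symmetric district network whose spectrum fills an interval, and spatially coherent district groups.

First, we find the exact minimax exponent for short panels, uniformly over the number and wiring of the hidden users. Two snapshots attain it, and $o(\log N)$ snapshots cannot improve it.

Second, we find the exact exponent for long panels, and it is strictly larger. Let $\rho$ bound the row sums of the user dynamics, and let $[-\ell,\ell]$ be the range of shifts under the weakest admissible spatial effect. Each exponent is the harmonic measure at infinity of the slits below, in the complement of the slits and discs.

| Panel length | Slits | Discs of radius $\rho$ | Minimax error |
|---|---|---|---|
| $T=o(\log N)$ | $[-\ell,\ell]$ | centered at $\pm1$ | $N^{-\omega_S/2+o(1)}$ |
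| $C_0\log N\le T\le N^{O(1)}$ | $\pm[1-\ell,1+\ell]$ | centered at $0$ | $(NT)^{-\omega_L/2+o(1)}$ |

Third, these rates are attained without knowing the groups, the spatial effects or the number of hidden users. The self-momentum may depend jointly on the user and district groups, as in GTNAR.

Lastly, we show that neither the coherence of the groups nor, for fixed $T$, the symmetry of the district network can be dropped.

Section 2 introduces the model and reviews related work. Section 3 defines the estimator and Section 4 states the main results. Section 5 treats extensions and their limits, and Section 6 concludes. The proofs are in the Appendix.

## 2. Network Autoregression with Hidden Nodes

### 2.1 Notations

We write $\|B\|_\infty$ for the largest absolute row sum, $\|B\|$ for the operator norm and $\|B\|_F$ for the Frobenius norm. The closed disc with center $c$ and radius $r$ is $\mathbb D(c,r)$, and $\widehat{\mathbb C}$ is the Riemann sphere. For a scalar $\mu$, $B+\mu$ means $B+\mu I$.

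### 2.2 Motivating Example and A Simple Model

Consider $y_t=(B+\mu)y_{t-1}+\varepsilon_t$ with four users and standard Gaussian noise. Users 1 and 2 are observed. For small $c>0$ and still smaller $|\beta|$, the nonzero entries of $B$ are
$$\beta_{21}=\beta,\qquad \beta_{13}=\beta_{43}=c,\qquad \beta_{24}=-\beta(1+c^2)/c^2 .$$
When $\mu=0$, the hidden paths cancel the direct link exactly. The two observed series are then independent, and their law is the same for $\beta$ and $-\beta$. For general $\mu$, however,
$$\operatorname{cov}(y_{1,t+1},y_{2,t})=\frac{\beta\mu^2}{(1-\mu^2)^2}-\frac{3\beta\mu^2}{(1-\mu^2)^4}.$$
The coefficient of $\mu^{-2}$ at infinity is $\beta$. A district network lets us observe such functions on an interval of values of $\mu$.

### 2.3 General Model

There are $n$ users and $N$ districts, and $n$ is unknown and unrestricted. District $j$ belongs to a latent group $g_j$. The columns of $Y_t\in\mathbb R^{n\times N}$ satisfy
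$$Y_{\cdot j,t}=B_{g_j}Y_{\cdot j,t-1}+\lambda_{g_j}\sum_{k=1}^N w_{jk}Y_{\cdot k,t-1}+f_t+\varepsilon_{\cdot j,t}.\tag{1}$$
The matrices $B_g$ may have different diagonals but share their off-diagonal entries $\beta_{ik}$. We call $\beta_{ik}$ the *direct effect* of user $k$ on user $i$. The vector $f_t$ collects arbitrary user-by-time effects.

The two-network GTNAR model without district-level covariates is the special case
$$\beta_{ik}=\lambda^{(1)}_{g_i^{(1)}}w^{(1)}_{ik},\qquad (B_g)_{ii}=\alpha_{g_i^{(1)}g},$$
with the user covariate terms placed in $f_t$. Here $g^{(1)}_i$ is the group of user $i$ and $w^{(1)}_{ik}$ is a weight of the user network.

We observe the rows $Y_{i\cdot,t}$, viewed as vectors in $\mathbb R^N$, for $t=0,\dots,T$ and for $i$ in a set $O$ containing users 1 and 2. The target is $\beta_{21}$.

### 2.4 Comparisons with Existing Literature

**Grouped network autoregression.** Ren et al. (2026) prove consistency and asymptotic normality for fully observed arrays with $T\gg(\sum_l\log N_l)^2$, where $N_l$ are the network sizes. They list minimax rates and hidden structure among the open problems. Chandrasekhar and Lewis (2016) document the biases caused by sampling a network.

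**Autoregression with hidden components.** Jalali and Sanghavi (2012) assume a sparse plus low-rank structure. Geiger et al. (2015) allow at most as many hidden as observed components. They obtain generic identification from non-Gaussian noise, and identification up to finitely many possibilities when there is no feedback. Salehkaleybar et al. (2018) recover the support of the transition matrix under conditions on the latent part. Matta, Santos and Sayed (2020) allow large hidden populations in structured random networks. Our class includes Gaussian noise, feedback and any number of hidden nodes.

**Spatial frequency and analytic continuation.** Guan et al. (2023) remove spatial confounding by assuming that it fades at high frequencies. Closest in mechanism is Schlicke (2026), who uses the dependence of the covariance on spatial frequency to study the identifiability of directed reaction–diffusion systems. It is classical that harmonic measure governs analytic continuation (see Demanet and Townsend, 2019; Trefethen, 2020). The duality between linear estimators and two-point lower bounds follows Donoho (1994) and Polyanskiy and Wu (2019). Our task is to find which continuation problem the hidden users pose, and to prove that they can realize its worst case.

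## 3. Model Estimation

The districts are covered, in whole or in part, by known *cells*, such as boxes on a map. For a cell $J$, define the spectral measure $\nu_J$ of $W=(w_{jk})$ by
$$\int p\,d\nu_J=|J|^{-1}\sum_{j\in J}p(W)_{jj}.$$
Let $K=\lceil(\log N)^{5/4}\rceil$, and let $\pi_0,\dots,\pi_K$ be the orthonormal polynomials of $(1-w)^2d\nu_J(w)$. Take the largest lag to be $\bar h=1$ in short panels and $\bar h=\min(\lfloor T/2\rfloor,K)$ in long panels.

**Step 1.** For $i,k\in\{1,2\}$, $0\le h\le\bar h$ and $0\le l\le K$, compute
$$X^{ik}_{h,l}=\frac1{|J|(T+1-h)}\sum_{t=0}^{T-h}\sum_{j\in J}\{(I-W)Y_{i\cdot,t+h}\}_j\,\{(I-W)\pi_l(W)Y_{k\cdot,t}\}_j ,$$
and set $\widehat\Gamma_h(w)_{ik}=\sum_lX^{ik}_{h,l}\pi_l(w)$.

**Step 2.** For a matrix $B$ of any size and a diagonal noise covariance $D$, put
$$\Gamma_h(\mu)=\sum_{m\ge0}(B+\mu)^{m+h}D(B^\top+\mu)^m .\tag{2}$$
Among triples $(\lambda,B,D)$ obeying Assumptions 1–2 below, minimize
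$$\max_{h\le\bar h}\ \max_{i,k\le2}\ \sup_{|w|\le w_*}\bigl|\widehat\Gamma_h(w)_{ik}-\Gamma_h(\lambda w)_{ik}\bigr|$$
to within $(NT)^{-1}$, where $w_*$ is given in Assumption 3. Choosing from a countable dense set makes the selection measurable.

**Step 3.** Let $\widehat\beta_{21}$ be the median over the cells of the fitted entries $B_{21}$.

## 4. Theoretical Properties

### 4.1 Minimax Rates

**Assumption 1 (Stability).** For fixed positive constants with $\lambda_0\le\lambda_1$ and $\rho+\lambda_1<1$, every group satisfies $\|B_g\|_\infty\le\rho$ and $\lambda_0\le|\lambda_g|\le\lambda_1$.

**Assumption 2 (Noise).** The $\varepsilon_{ij,t}$ are independent, centered and sub-Gaussian with a fixed scale factor of at least one. Their variances are $\sigma_i^2\in[1,\sigma^2]$. The $f_{i,t}$ satisfy $Ef_{i,t}^2\le\sigma^2$ and may depend on the noise. The process is the moving-average solution of (1), started in the infinite past.

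**Assumption 3 (District Network).** The matrix $W$ is known, symmetric and nonnegative, with unit row sums. Each cell has $N^{1-o(1)}$ districts. For a fixed $w_*\in(0,1]$:

- (a) every $\nu_J$ gives mass at least $N^{-o(1)}$ to every subinterval of $[-w_*,w_*]$ of length $(\log N)^{-3}$;
- (b) the restriction of $W$ to $\mathbf 1^\perp$ has norm at most $w_*+o(1)$.

The cells are disjoint, and the $o(1)$ terms are uniform over cells and intervals.

**Assumption 4 (Coherent Groups).** More than half of the cells are *pure*, meaning that all districts within network distance $(\log N)^2$ of the cell belong to one group.

We do not know which cells are pure, and different pure cells may belong to different groups. Rings and square tori satisfy Assumption 3 with $w_*=1$, since their eigenvalues are averages of cosines. On a torus, take the cells to be boxes of side about $\sqrt N/\log N$. Assumption 4 then holds whenever the rescaled groups are bounded by finitely many fixed rectifiable curves. With one cell and one group, random $d$-regular networks of fixed degree $d\ge3$ also qualify with high probability, with $w_*=2\sqrt{d-1}/d$ (Huang and Yau, 2024).

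Fix the sequence of networks and cells, and define
$$\mathfrak R(N,T)=\inf_{\widehat\beta}\ \sup\ E|\widehat\beta-\beta_{21}|.$$
The supremum is over all $n$ and all models (1) satisfying Assumptions 1, 2 and 4.

Put $\ell=\lambda_0w_*$. Given disjoint closed slits and discs, their harmonic measure is the bounded harmonic function on the rest of $\widehat{\mathbb C}$ with boundary value 1 on the slits and 0 on the discs. Define its values at infinity:

- $\omega_S=\omega_S(\rho,\ell)$, for the slit $[-\ell,\ell]$ and the discs $\mathbb D(\pm1,\rho)$;
- $\omega_L=\omega_L(\rho,\ell)$, for the slits $\pm[1-\ell,1+\ell]$ and the disc $\mathbb D(0,\rho)$.

**Theorem 1 (Short Panels).** Under Assumptions 1–4, if $1\le T=o(\log N)$, then
$$\mathfrak R(N,T)=N^{-\omega_S/2+o(1)}.$$

**Theorem 2 (Long Panels).** Under Assumptions 1–4, there is $C_0=C_0(\rho,\lambda_1)$ such that, if $C_0\log N\le T\le N^{O(1)}$, then
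$$\mathfrak R(N,T)=(NT)^{-\omega_L/2+o(1)}.$$

The estimator of Section 3 attains both rates. The lower bounds hold already for Gaussian noise, one district group and a known spatial effect.

**Proposition 3.** For positive $\rho,\ell$ with $\rho+\ell<1$, we have $0<\omega_S<\omega_L<1$. Moreover, with $t_\pm=\{(1\pm\ell)^2-\rho^2\}/\{(1\pm\ell)^2+\rho^2\}$,
$$\omega_L=\int_1^\infty\frac{dt}{\sqrt{(t^2-t_-^2)(t^2-t_+^2)}}\ \Big/\int_{t_+}^\infty\frac{dt}{\sqrt{(t^2-t_-^2)(t^2-t_+^2)}}.$$

Thus the parametric rate is unattainable in either regime. Lengthening the panel from $o(\log N)$ to $C_0\log N$ reduces the error by a *power* of $N$, although the sample size grows only logarithmically. For example, $\rho=0.1$ and $\ell=0.3$ give $\omega_S\approx0.3$ and $\omega_L\approx0.79$.

### 4.2 Membership Estimation

**Corollary 4.** In either regime, let $\omega$ be the corresponding exponent, fix $\eta>0$, and put $\delta_N=(NT)^{-\omega/2+\eta}$. Suppose that Assumptions 1–4 hold and $|O|\le N^{O(1)}$, and apply the estimator to every pair of observed users. With probability tending to one:

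- (i) All direct effects between observed users are estimated within $\delta_N$. So are $\lambda_g$ and $(B_g)_{ii}$, $i\in O$, on every pure cell.
- (ii) In GTNAR, suppose that each observed user has an observed friend with a known weight of at least $w_{\min}$. If distinct values of $\lambda^{(1)}_g$ differ by more than $4\delta_N/w_{\min}$, then the partition of $O$ by these values is recovered exactly.

## 5. Model Extensions

### 5.1 Higher-order Tensors

For a GTNAR model with $q$ networks and no covariates on the last mode, treat $(i_1,\dots,i_{q-1})$ as the user index. The model then has the form (1). Under Assumptions 1–4, the upper bounds therefore hold with hidden nodes in all of the first $q-1$ modes. We do not claim the lower bounds for this more structured subclass.

### 5.2 Interleaved Groups and Directed Districts

**Proposition 5.** Keep Assumptions 1–2.

- (i) There are 4-regular networks satisfying Assumption 3, with two known but interleaved district groups, on which the minimax error is at least a constant $c>0$ for all sizes $N$ and all $T$.
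- (ii) On the directed ring with one district group, the minimax error is at least $c_T>0$ for all $N$.

## 6. Concluding Remarks

For the class studied here, the cost of hidden users is exactly an exponent of analytic continuation, and this exponent changes when $T$ passes through the order $\log N$.

Several questions remain. We have not found the exponent for $T\sim c\log N$ with small $c$, or the subpolynomial factors. We make no claim about the running time of Step 2. The lower bounds use signed weights, so faster rates may be possible for unweighted networks with positive effects. District-level covariates and irregular row-normalized district networks also need further work.

## References

- Chandrasekhar, A. G. and Lewis, R. (2016). Econometrics of sampled networks. Working paper.
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
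- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Geiger, P., Zhang, K., Gong, M., Janzing, D. and Schölkopf, B. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*.
- Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. *Biometrika* 110.
- Huang, J. and Yau, H.-T. (2024). Spectrum of random $d$-regular graphs up to the edge. *Comm. Pure Appl. Math.* 77.
- Jalali, A. and Sanghavi, S. (2012). Learning the dependence graph of time series with latent factors. *ICML*.
- Matta, V., Santos, A. and Sayed, A. H. (2020). Graph learning under partial observability. *Proc. IEEE* 108.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- Rahman, Q. I. and Schmeisser, G. (2002). *Analytic Theory of Polynomials*. Oxford University Press.
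- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Ren, Y., Zhu, X., Xu, G. and Ma, Y. (2026). Multi-relational network autoregression model with latent group structures. *J. Mach. Learn. Res.* 27. arXiv:2406.03296.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
- Salehkaleybar, S., Etesami, J., Kiyavash, N. and Zhang, K. (2018). Learning vector autoregressive models with latent processes. *AAAI*.
- Schlicke, P. (2026). Identifiability of a linear dynamical reaction-diffusion system with directed interactions from the second-order statistics of a single snapshot. arXiv:2610.07341.
- Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60.
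- Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. *Ann. Statist.* 45.

## Appendix A. Notations

Throughout, $\eta>0$ is small and fixed. Constants $c,C$ may depend on $\eta$ and on the constants in the assumptions, but not on $n$, $N$ or $T$. Write $\mathcal I=[-w_*,w_*]$.

**Autocovariances.** For a triple $(\lambda,B,D)$, put $M_{kl}=B^kD(B^\top)^l$ and $M(x,y)=\sum_{k,l\ge0}M_{kl}x^ky^l$. The entries of $M_{kl}$ are at most $\sigma^2\rho^{k+l}$ in absolute value. For $h\ge0$ set $\Gamma_{-h}=\Gamma_h^\top$ and
$$\gamma_h(a,b;\mu)=\frac{(a+\mu)^h}{1-(a+\mu)(b+\mu)},\qquad \gamma_{-h}(a,b;\mu)=\gamma_h(b,a;\mu).$$
Write $[a^kb^l]$ for a Taylor coefficient. Expanding (2) gives, for real $|\mu|<1-\rho$,
$$\Gamma_h(\mu)=\sum_{k,l}M_{kl}\,[a^kb^l]\gamma_h(a,b;\mu),\tag{A.1}$$
$$\sum_{h\in\mathbb Z}\Gamma_h(\mu)e^{-ih\theta}=\Phi(e^{i\theta}-\mu),\qquad \Phi(s)=|s|^{-2}M(1/s,1/\bar s).\tag{A.2}$$
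The same relation between (A.1) and (A.2) holds for any array with this decay in place of $M_{kl}$.

By (2), there is $\kappa=\kappa(\rho,\lambda_1)<1$ such that the entries of $\Gamma_h(\lambda w)$ are holomorphic and at most $C\kappa^{|h|}$ in a fixed complex neighborhood of $[-1,1]$. Truncating the Chebyshev series at degree $K$ therefore approximates each entry and its derivative within $Ce^{-cK}$ on $[-1,1]$. We also use Markov's inequality: $\sup_{\mathcal I}|p'|\le (K^2/w_*)\sup_{\mathcal I}|p|$ when $\deg p\le K$.

**Two constants.** Let $v$ be the harmonic measure of a system of slits and discs. Suppose that $G$ is holomorphic on $\widehat{\mathbb C}$ outside the discs, with $|G|\le C$ there and $|G|\le\epsilon\le1$ on the slits. The maximum principle for $\log|G|$ gives $|G|\le C\epsilon^{v}$ (Ransford, 1995). Cauchy's estimate on a large circle then shows that
$$\text{each fixed Laurent coefficient of $G$ at $\infty$ is }O(\epsilon^{v(\infty)-\eta}).\tag{A.3}$$
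By the maximum principle and boundary regularity, $v(\infty)$ is continuous under small changes of the radii and slit endpoints. It is also continuous under replacing a slit by a small neighborhood.

## Appendix B. Proof of Main Theorems

### B.1 Upper Bounds

Fix a pure cell with true parameters $(\lambda,B,D)$, and let $(\tilde\lambda,\tilde B,\tilde D)$ be the fitted triple. By Lemma C.2 and Step 2, except with probability smaller than any power of $N$,
$$\max_{h\le\bar h}\ \sup_{w\in\mathcal I}|\Gamma_h(\lambda w)-\tilde\Gamma_h(\tilde\lambda w)|\le\epsilon=(NT)^{-1/2+o(1)}.\tag{B.1}$$
Here and below, matrices are restricted to users 1 and 2. We show that (B.1) implies $|\lambda-\tilde\lambda|+|B-\tilde B|\le C\epsilon^{\omega-3\eta}$. Most cells are pure, so the median has the same accuracy. All fitted entries are bounded, so the exceptional event is negligible. Letting $\eta\downarrow0$ then proves the upper bounds.

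**Short panels.** By Lemma C.1, the Laurent coefficients of $\Gamma_0(\lambda w)$ and $\Gamma_1(\lambda w)$ include
$$-D/\lambda^2,\qquad -D/\lambda,\qquad DB^\top/\lambda^2.\tag{B.2}$$
Both $\lambda$ and the entries of $B$ are ratios of these numbers, with denominators bounded away from zero.

For every admissible $\lambda$, the discs $\mathbb D(\pm1/|\lambda|,\rho/|\lambda|)$ lie in the two discs with real diameters $\pm[(1-\rho)/\lambda_1,(1+\rho)/\lambda_0]$. These two discs miss $[-1,1]$. Enlarge them slightly and apply (A.3) to the differences in (B.1). This gives $|\lambda-\tilde\lambda|\le C\epsilon^c\to0$.

Now fix $\rho'>\rho$ close to $\rho$, and use the variable $s=|\lambda|w$. For large $N$, the differences in (B.1) are holomorphic and bounded outside $\mathbb D(\pm1,\rho')$. They are at most $\epsilon$ on $[-\ell,\ell]$. By (A.3), the true and fitted values of (B.2) differ by $O(\epsilon^{\omega_S-2\eta})$, as required.

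**Long panels, Step 1: the spatial effect.** Put $\phi(\theta,w)=\Phi(e^{i\theta}-\lambda w)$, and define $\tilde\phi$ likewise. For large $C_0$, the lags beyond $\bar h$ contribute $O((NT)^{-1})$ to these functions and their first derivatives. For the other lags, use (B.1), polynomial approximation and Markov's inequality. It follows that $\phi-\tilde\phi$ and its first derivatives are at most $\epsilon_1=\epsilon(\log N)^C$ on $[0,2\pi]\times\mathcal I$.

At $\theta=\pi/2$, changes in $\theta$ and in $w$ both move $e^{i\theta}-\lambda w$ horizontally. Hence $\partial_w\phi=\lambda\,\partial_\theta\phi$ there, and similarly for $\tilde\phi$. Subtracting gives
$$|\lambda-\tilde\lambda|\ \sup_{w\in\mathcal I}|\partial_\theta\phi_{11}(\pi/2,w)|\le C\epsilon_1 .$$
We have $\partial_\theta\phi_{11}(\pi/2,w)=\psi'(\lambda w)$, where
$$\psi(\mu)=\frac1{1+\mu^2}\Bigl\{M\Bigl(\frac1{i-\mu},\frac1{-i-\mu}\Bigr)\Bigr\}_{11}.$$
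For $\rho<\rho'<1$, the function $\psi'$ is holomorphic and uniformly bounded outside $\mathbb D(\pm i,\rho')$. Its coefficient of $\mu^{-3}$ is $-2\sigma_1^2$. By (A.3), $\sup_{[-\ell,\ell]}|\psi'|\ge c$. Therefore $|\lambda-\tilde\lambda|\le C\epsilon_1$.

**Long panels, Step 2: the user effects.** The function $\tilde\Phi$ has bounded derivatives on $|s|\ge1-\lambda_1$. Hence $|\Phi-\tilde\Phi|\le C\epsilon_1$ on
$$\mathcal K=\{e^{i\theta}-\mu:\theta\in\mathbb R,\ \mu\in[-\ell,\ell]\}.$$
Fix $\ell'<\ell$ close to $\ell$. For a small fixed angle $\vartheta\ne0$, the set $\mathcal K$ contains $se^{i\vartheta}$ for all $s\in\pm[1-\ell',1+\ell']$. To see this for $s>0$, take $\theta=\arcsin(s\sin\vartheta)$ and $\mu=\cos\theta-s\cos\vartheta$. For $s<0$, use $\mathcal K=-\mathcal K$.

For real $s$,
$$s^2\Phi(se^{i\vartheta})=M(e^{-i\vartheta}/s,e^{i\vartheta}/s)=D+\frac{e^{-i\vartheta}BD+e^{i\vartheta}DB^\top}{s}+O(s^{-2}).$$
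The middle expression is holomorphic and uniformly bounded outside $\mathbb D(0,\rho')$ for any $\rho'>\rho$. By (A.3), its first two coefficients differ from their fitted values by $O(\epsilon_1^{\omega_L-2\eta})$. Using both $\vartheta$ and $-\vartheta$, we solve for $BD$ and divide by $D$. ∎

### B.2 Lower Bounds

Take one district group, $\lambda=\lambda_0$, standard Gaussian noise and $f_t=-N^{-1}\sum_j\varepsilon_{\cdot j,t}$. Let any observed users other than 1 and 2 be isolated. The rows of $Y_t$ then lie in $\mathbf 1^\perp$ and follow the model of Lemma C.3, with $L$ the restriction of $\lambda_0W$ to $\mathbf 1^\perp$. For any fixed $\ell'>\ell$ and large $N$, the eigenvalues $\mu$ of $L$ lie in $[-\ell',\ell']$.

**Short panels.** Take $r$, $\ell'$ and $\Lambda$ from Lemma C.4, with $\epsilon=N^{-1/2}/T$. For a small constant $c>0$, put
$$m_{kl}=c\,\Lambda\Bigl(\frac{a^kb^l-a^lb^k}{a-b}\Bigr).$$
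Then $m_{00}=0$, $m_{10}\ge c\epsilon^{\omega_S+\eta}$ and $|m_{kl}|\le c|k-l|r^{k+l-1}$. Thus the array satisfies the decay condition of Lemma C.3 for a radius between $r$ and $\rho$.

By (A.1)–(A.2), $S_0=0$, and for $h\neq0$ the eigenvalues of $S_h$ are $\pm c\Lambda\{\Delta_{|h|}(\cdot\,;\mu)\}$. Hence
$$(T+1)\sum_{|h|\le T}\|S_h\|_F^2\le 2T(T+1)Nc^2\epsilon^2\le4c^2 .$$
Lemma C.3 gives $\mathfrak R\ge c\epsilon^{\omega_S+\eta}/2$, which proves the lower bound in Theorem 1.

**Long panels.** Fix $r<\rho$ and $\ell'>\ell$, close to $\rho$ and $\ell$. Let $v$ be the harmonic measure of $\mathcal J=[(1+\ell')^{-2},(1-\ell')^{-2}]$ in the disc $|u|<r^{-2}$. The map $u=s^{-2}$ shows that $v(0)=\omega_L(r,\ell')$.

There is a probability measure on $\mathcal J$, the Green equilibrium measure, whose Green potential is $Vv$ for a constant $V>0$ (Saff and Totik, 1997). Let $\varphi_d$ be Blaschke products for this disc with real coefficients and $d$ zeros in $\mathcal J$, whose empirical distributions converge to that measure. Then $-d^{-1}\log|\varphi_d|\to Vv$ locally uniformly off $\mathcal J$. Applying the maximum principle inside a curve that closely surrounds $\mathcal J$, we obtain for large $d$
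$$\sup_{\mathcal J}|\varphi_d|\le e^{-dV(1-\eta)},\qquad |\varphi_d(0)|\ge e^{-dV(v(0)+\eta)}.$$

Define $m_{kl}$ by $\sum m_{kl}x^ky^l=c\,x\,\varphi_d(xy)$. Cauchy's estimate gives the decay condition of Lemma C.3. Since $|e^{i\theta}-\mu|^{-2}\in\mathcal J$, Parseval's identity gives
$$\sum_h\|S_h\|_F^2\le Cc^2N\sup_{\mathcal J}|\varphi_d|^2.$$
Choose the least $d$ with $e^{-dV(1-\eta)}\le(NT)^{-1/2}$. Lemma C.3 yields
$$\mathfrak R\ge c'(NT)^{-(v(0)+\eta)/\{2(1-\eta)\}}.$$
Let $\eta\downarrow0$, $r\uparrow\rho$ and $\ell'\downarrow\ell$. ∎

### B.3 Proof of Proposition 3

Let $\omega_0$ be the value at infinity for the slit $[-\ell,\ell]$ and the single disc $\mathbb D(1,\rho)$. Removing a disc strictly increases harmonic measure, so $0<\omega_S<\omega_0$. The map $s\mapsto1-s$ turns this configuration into the slit $[1-\ell,1+\ell]$ and the disc $\mathbb D(0,\rho)$. Adding the second slit gives $\omega_0<\omega_L<1$.

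The map $t=(s^2-\rho^2)/(s^2+\rho^2)$ sends $|s|>\rho$ onto the right half-plane, the two slits onto $[t_-,t_+]$, and infinity to 1. The real part of $\int_0^t\{(t_-^2-\tau^2)(t_+^2-\tau^2)\}^{-1/2}d\tau$ is bounded and harmonic off the slit. It vanishes on the imaginary axis and is constant on the slit. For real $t\ge t_+$ it equals $\int_t^\infty\{(\tau^2-t_-^2)(\tau^2-t_+^2)\}^{-1/2}d\tau$. Normalizing gives the formula. ∎

### B.4 Proof of Corollary 4

Part (i) follows from Section B.1 and a union bound. For (ii), divide $\widehat\beta_{ik}$ by the known weight, and link two users when their ratios differ by at most $2\delta_N/w_{\min}$. By (i), this links exactly the users with equal network coefficients. ∎

### B.5 Proof of Proposition 5

Take $f_t=0$ and apply Lemma C.3.

(i) Let the districts be pairs $(j,\pm)$ with $j$ on a ring, and join each of them to the four districts over $j-1$ and $j+1$. Then $W=W_{\rm ring}\otimes\frac12\mathbf 1\mathbf 1^\top$, which satisfies Assumption 3 with one cell and $w_*=1$.

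Give $(j,\pm)$ the spatial effect $\pm\lambda_0$. The coupling matrix $L=\operatorname{diag}(\lambda_{g_j})W$ satisfies $L^2=0$. With $z=e^{i\theta}$, we therefore have $R=z^{-1}(I+z^{-1}L)$. The map $\mathcal T:X\mapsto RXR^*$ equals $(1+\mathcal N_1)(1+\mathcal N_2)$, where $\mathcal N_1$ and $\mathcal N_2$ commute and have square zero. Hence $(1-\mathcal T)^3=0$. The array with generating function $cx(1-xy)^3$ thus has $m_{10}=c$ and $S_h=0$ for every $h$.

(ii) Here $L$ is normal, with eigenvalues $|\mu|=\lambda_0$. Use the generating function $x\varphi(xy)$ for a real polynomial $\varphi$. Put $\zeta=\mu/z$ and $u=|1-\zeta|^{-2}$. The eigenvalue of $S_h$ at $\mu$ is $\mu^{h-1}A_h(\varphi)$, where $A_h(\varphi)$ is the average of $\zeta^{1-h}(1-\zeta)^{-1}u\varphi(u)$ over $|\zeta|=\lambda_0$.

Each $A_h$ is real and is bounded by a multiple of the supremum of $|\varphi|$ on $[(1+\lambda_0)^{-2},(1-\lambda_0)^{-2}]$. The functional $\varphi\mapsto\varphi(0)$ has no such bound, as $\varphi=\{1-(1-\lambda_0)^2u\}^d$ shows. It is therefore not a linear combination of the $A_h$ with $|h|\le T$. So some $\varphi$, not depending on $N$, is annihilated by all of them and has $\varphi(0)\neq0$. Rescale it and apply Lemma C.3. ∎

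## Appendix C. Technical Lemmas

**Lemma C.1.** For $\rho<\rho'<1$, the entries of $\Gamma_0$ and $\Gamma_1$ extend holomorphically to $\widehat{\mathbb C}$ outside $\mathbb D(\pm1,\rho')$, with a bound that does not depend on $n$. At infinity,
$$\Gamma_0(\mu)=-D\mu^{-2}+O(\mu^{-3}),\qquad \Gamma_1(\mu)=-D\mu^{-1}+DB^\top\mu^{-2}+O(\mu^{-3}).$$

*Proof.* Fix $r\in(\rho,\rho')$. The Grace–Walsh–Szegő theorem states that any value of a symmetric multiaffine polynomial at points of a disc is also attained with all arguments equal to one point of that disc (Rahman and Schmeisser, 2002). So for $|a|,|b|\le r$ there is $|\xi|\le r$ with
$$|1-(a+\mu)(b+\mu)|=|1-(\xi+\mu)^2|\ge c(1+|\mu|)^2,$$
whenever $\mu$ lies outside the two discs. Thus $|[a^kb^l]\gamma_h|\le Cr^{-k-l}$ for $h=0,1$, and (A.1) converges uniformly. The expansions follow from $\gamma_0=-\mu^{-2}+O(\mu^{-3})$ and $\gamma_1=-\mu^{-1}+b\mu^{-2}+O(\mu^{-3})$. ∎

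**Lemma C.2.** Suppose $T\le N^{O(1)}$. On a pure cell, except with probability smaller than any power of $N$,
$$\max_{h\le\bar h}\ \sup_{w\in\mathcal I}|\widehat\Gamma_h(w)-\Gamma_h(\lambda w)|\le(NT)^{-1/2+o(1)}.$$

*Proof.* **Step 1: polynomials.** Let $d\tilde\nu=(1-w)^2d\nu_J$ and $\deg p\le K$. By Markov's inequality, $|p|\ge\frac12\sup_{\mathcal I}|p|$ on a subinterval of $\mathcal I$ of length $cK^{-2}$ lying at distance at least $cK^{-2}$ from 1. Assumption 3(a) gives
$$\sup_{\mathcal I}|p|\le N^{o(1)}\|p\|_{L^2(\tilde\nu)}.\tag{C.1}$$
In particular the $\pi_l$ exist, and $\sup_{[-1,1]}|\pi_l|\le N^{o(1)}C^K$.

**Step 2: localization.** Let $Y^\circ$ have the same noise and the same $f_t$, but give all districts the parameters of the cell. For districts within distance $K+1$ of $J$, the first $\frac12(\log N)^2$ terms of the moving averages for $Y$ and $Y^\circ$ agree. Both vectorized transition matrices have absolute row sums at most $\rho+\lambda_1$. These entries of $Y-Y^\circ$ therefore have $L^2$ norm at most $e^{-c(\log N)^2}$.

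The coefficients of each statistic $X^{ik}_{h,l}$ have total size $e^{O(K)}$. Replacing $Y$ by $Y^\circ$ thus changes it by at most $e^{-c'(\log N)^2}$ in $L^1$, which is negligible.

**Step 3: concentration.** In $Y^\circ$, the contribution of $f$ is constant across districts and is removed by $I-W$. Diagonalizing $W$ gives
$$EX^{ik}_{h,l}=\int\pi_l(w)\,\Gamma_h(\lambda w)_{ik}\,d\tilde\nu(w).$$
The map from the noise at lag $m$ to row $i$ has operator norm at most
$$\sum_k\binom mk\|e_i^\top B^k\|_2\,|\lambda|^{m-k}\le(\rho+\lambda_1)^m .$$
So the map from all the noise to the whole trajectory of row $i$ has bounded operator norm.

Let $\Pi_J$ be the coordinate projection onto $J$. The matrix $Q=|J|^{-1}(I-W)\Pi_J(I-W)\pi_l(W)$ satisfies $\|Q\|_F^2\le4/|J|$. Hence $X^{ik}_{h,l}$ is a quadratic form in the noise whose matrix $A$ has $\|A\|_F\le C(|J|T)^{-1/2}$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation larger than $x\|A\|_F$ by $2e^{-cx}$ for $x\ge1$. Take $x=(\log N)^2$ and a union bound. Then $\widehat\Gamma_h$ is within $(NT)^{-1/2+o(1)}$, in $L^2(\tilde\nu)$, of the degree-$K$ approximation to $\Gamma_h(\lambda\,\cdot)$. Apply (C.1). ∎

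The next lemma shows that hidden users can produce any sufficiently small cross-covariance array.

**Lemma C.3.** Let $L$ be a real matrix with $\|L\|\le\lambda_1$. Consider $Y_t=BY_{t-1}+Y_{t-1}L^\top+\varepsilon_t$ with standard Gaussian noise, where rows 1 and 2 are observed at $t=0,\dots,T$. For each $r<\rho$ there is $c_0>0$ with the following property.

Let $(m_{kl})$ be a real array with $m_{00}=0$ and $|m_{kl}|\le c_0r^{k+l}$. With $R=(e^{i\theta}-L)^{-1}$, define $S_h$ by
$$\sum_hS_he^{-ih\theta}=\sum_{k,l}m_{kl}R^{k+1}(R^*)^{l+1}.$$
If $(T+1)\sum_{|h|\le T}\|S_h\|_F^2\le c_0$, then every estimator of $\beta_{21}$ has risk at least $|m_{10}|/2$ for some finite $B$ with $\|B\|_\infty\le\rho$.

*Proof.* **Step 1: factorization.** For a matrix power series $G=\sum_dG_dx^d$, put
$$|G|_\rho=\max_i\sum_{s,d}|(G_d)_{is}|\rho^{-d}.$$
This norm is submultiplicative. Define
$$H_O(x)=\begin{pmatrix}1&\sum_{l\ge1}m_{0l}x^l\\ \sum_{k\ge1}m_{k0}x^k&1\end{pmatrix}.$$
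Let $H_U(x)$ have one column for each pair $k,l\ge1$, namely
$$\Bigl(\sqrt{|m_{kl}|\rho^{l-k}}\;x^l,\ \ \operatorname{sign}(m_{kl})\sqrt{|m_{kl}|\rho^{k-l}}\;x^k\Bigr)^\top .$$
Then $H=(H_O,H_U)$ satisfies $\{H(x)H(y)^\top\}_{21}=\sum m_{kl}x^ky^l$.

For small $c_0$, both $|H_O-I|_\rho$ and $|H_U|_\rho$ are at most $1/4$. Put $A=I-H_O^{-1}$ and $F=H_O^{-1}H_U$. Both vanish at $x=0$ and have norm at most $1/3$. The coefficient of $x$ in $A_{21}$ is $m_{10}$.

**Step 2: the network.** Introduce one hidden source user for each column of $F$. Represent a monomial $cx^d$ in entry $(i,s)$ of $A$ or $F$ by a directed path of $d$ edges from $s$ to $i$, through new hidden users. Give its last edge the weight $c\rho^{1-d}$ and its other edges the weight $\rho$. The two observed rows then have absolute sums at most $2\rho/3$, and all other rows at most $\rho$. Also $\beta_{21}=m_{10}$.

Suppose for now that the inner users of the paths are noise-free. In the frequency domain, an edge of weight $b$ acts as $bR$, and $\|R\|<1/\rho$. With $z=e^{i\theta}$, the observed rows satisfy
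$$Y_O=A(R)Y_O+zR\{\varepsilon_O+F(R)\varepsilon_U\}.$$
That is, $Y_O=zR\{H_O(R)\varepsilon_O+H_U(R)\varepsilon_U\}$. Their cross-covariances are therefore the $S_h$. Their joint spectral density is at least $(9/64)I$, because $\|H_O(R)-I\|\le1/4$ and $\|R^{-1}\|\le2$.

**Step 3: two hypotheses.** Change the signs of row 2 and column 2 of $B$. This replaces $\beta_{21}$ by $-m_{10}$ and each $S_h$ by $-S_h$, and it leaves the marginal law of each row unchanged. Let $\Sigma_\pm$ be the two covariance matrices of the data. The symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\{(\Sigma_+-\Sigma_-)\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\Sigma_+^{-1}\}\le C(T+1)\sum_{|h|\le T}\|S_h\|_F^2 .$$
For small $c_0$, the total variation distance is at most $1/4$.

**Step 4: finitely many users, all with unit noise.** Keep finitely many monomials of $A$ and $F$, including the linear term of $A_{21}$. Replace each inner user by $p$ copies with independent unit noise and the same incoming weights, and split its outgoing weight equally among the copies. The row sums are unchanged, and the average of the copies has noise variance $1/p$.

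As $p\to\infty$ and the truncation is then removed, the observed covariances converge to $\Sigma_\pm$. So some pair of finite systems has total variation distance at most $1/2$ and direct effects $\pm m_{10}$. Le Cam's two-point inequality gives the claim. ∎

The last lemma explains why $o(\log N)$ lags give the same exponent as one. For $h\ge1$, write $\Delta_h=(\gamma_h-\gamma_{-h})/(a-b)$.

**Lemma C.4.** There are $r<\rho$ and $\ell'>\ell$, depending on $\eta$, with the following property. Let $\mathcal H$ be the space of functions with real Taylor coefficients that are holomorphic near $\{|a|,|b|\le r\}$, with the supremum norm on that set. Suppose $\epsilon\to0$ and $T=o(\log(1/\epsilon))$. For small $\epsilon$ there is a real linear functional $\Lambda$ on $\mathcal H$, of norm at most one, such that
$$\Lambda(1)\ge\epsilon^{\omega_S+\eta},\qquad |\Lambda\{\Delta_h(\cdot\,;\mu)\}|\le\epsilon\quad(1\le h\le T,\ \mu\in[-\ell',\ell']).$$

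*Proof.* We may assume $\omega_S+\eta<1$. Choose $r'<r<\rho$ close to $\rho$, $\ell'>\ell$ close to $\ell$, and a small closed neighborhood $\mathcal S=-\mathcal S$ of $[-\ell',\ell']$. Let $v$ be harmonic outside $\mathcal S\cup\mathbb D(\pm1,r')$, with value 1 on $\partial\mathcal S$ and 0 on the two discs. The choices can be made so that $v(\infty)<\omega_S+\eta/2$. Put $\delta=\epsilon^{\omega_S+\eta}$.

**Step 1: duality.** Define the seminorm
$$q(\varphi)=\inf\Bigl\{\Bigl\|\varphi-\sum_{h=1}^T\int\Delta_h(\cdot\,;\mu)\,d\nu_h(\mu)\Bigr\|+\epsilon\sum_{h=1}^T\|\nu_h\|_{\rm TV}\Bigr\},$$
where the $\nu_h$ range over finitely supported signed measures on $[-\ell',\ell']$. By the Hahn–Banach theorem, there is $\Lambda$ with $|\Lambda|\le q$ and $\Lambda(1)=q(1)$. It therefore suffices to prove $q(1)\ge\delta$.

Suppose instead that there are measures with $\sum_h\|\nu_h\|_{\rm TV}\le\delta/\epsilon$ for which
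$$\mathcal E(a,b)=1-\sum_h\int\Delta_h(a,b;\mu)\,d\nu_h(\mu)$$
has norm at most $\delta$. Put
$$F_h(s)=\int\frac{d\nu_h(\mu)}{s-\mu},\qquad G_h(s)=\frac{F_h^{(2T)}(s)}{(2T)!}=\int\frac{d\nu_h(\mu)}{(s-\mu)^{2T+1}}.$$

**Step 2: partial fractions.** Let $s,s'$ be the roots in $\mu$ of $(a+\mu)(b+\mu)=1$, so that $a+b=-s-s'$ and $ab=ss'+1$. The function $\mathcal E$ is symmetric in $(a,b)$, so it is a function of $(s,s')$.

Let $\chi_h$ be the polynomial of degree $h-1$ with $\chi_h(2\cos\theta)=\sin h\theta/\sin\theta$. At the root $s$, the number $z=a+s$ satisfies $b+s=1/z$ and $z+1/z=s-s'$. Partial fractions in $\mu$ give
$$(s-s')\Delta_h=\frac{\chi_h(s-s')}{s-\mu}-\frac{\chi_h(s'-s)}{s'-\mu}+P_h(s,s',\mu),$$
where $P_h$ is a polynomial of total degree less than $h$. Set $\Psi(s,s')=\sum_h\chi_h(s-s')F_h(s)$. Integrating the last display shows that
$$(s-s')\mathcal E+\Psi(s,s')\ \text{ is, for fixed $s'$, a polynomial in $s$ of degree at most }T.\tag{C.2}$$

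**Step 3: $G_h$ is small on the discs.** Let $s_0\in\mathbb D(\pm1,r')$. The pair $(s,s')=(s_0,s_0\mp2)$ corresponds to $a=b=\pm1-s_0$. By continuity and compactness, $|\mathcal E|\le\delta$ on a bidisc of fixed radius $2\varrho$ about this pair.

Let $P(s,s')$ be the Taylor polynomial of $\Psi$ in $s$ at $s_0$, of degree $T$. By (C.2) and Cauchy's estimate, $|\Psi-P|\le C\delta$ for $|s-s_0|\le\varrho$ and $|s'-(s_0\mp2)|\le\varrho$. Both $\Psi$ and $P$ are polynomials in $s'$ of degree less than $T$. Hence $|\Psi-P|\le C^T\delta$ for $|s-s_0|\le\varrho$ and all $|s'|\le5$.

Orthogonality of the sines gives
$$F_h(s)=\frac2\pi\int_0^\pi\Psi(s,s-2\cos\theta)\sin h\theta\,\sin\theta\,d\theta .$$
Replacing $\Psi$ by $P$ in this integral produces a polynomial in $s$ of degree less than $2T$. So $F_h$ is within $C^T\delta$ of such a polynomial on $|s-s_0|\le\varrho$. Cauchy's estimate yields $|G_h(s_0)|\le C^T\delta$.

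**Step 4: propagation to infinity.** On $\partial\mathcal S$ we have $|G_h|\le C^T\delta/\epsilon$. The maximum principle therefore gives $|G_h|\le C^T\delta\epsilon^{-v}$. Thus
$$|G_h|\le C^T\epsilon^{\eta/2}\quad\text{on }\mathcal V=\{v<\omega_S+\eta/2\},\tag{C.3}$$
where $\mathcal V$ includes both discs and a neighborhood $|s|\ge R_0$ of infinity.

By the minimum principle, the component of $\mathcal V$ containing infinity meets one of the discs. By the symmetry $s\mapsto-s$, it contains both. Fix finite paths in $\mathcal V$ from $2R_0$ to $1$ and to $-1$.

**Step 5: contradiction.** The Laurent coefficients of $G_h$ are $\binom{2T+d}{d}\int\mu^d\,d\nu_h$, $d\ge0$. By (C.3),
$$\Bigl|\int\mu^d\,d\nu_h\Bigr|\le C^TR_0^d\,\epsilon^{\eta/2}.\tag{C.4}$$
Consequently, the first $2T$ Taylor coefficients of $F_h$ at $2R_0$ are at most $C^T\epsilon^{\eta/2}$. Taylor's formula along the two paths has remainder $2T\int(\pm1-s)^{2T-1}G_h(s)\,ds$. Hence $|F_h(\pm1)|\le C^T\epsilon^{\eta/2}$.

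Finally, $\Delta_h(0,0;\mu)=h\mu^{h-1}/(1-\mu^2)$. This is a linear combination of $1/(1-\mu)$, $1/(1+\mu)$ and powers $\mu^d$ with $d<T$, with coefficients of size at most $T$. The bounds on $F_h(\pm1)$ and (C.4) give
$$|1-\mathcal E(0,0)|\le C^T\epsilon^{\eta/2}\to0,$$
because $T=o(\log(1/\epsilon))$. This contradicts $|\mathcal E(0,0)|\le\delta$. ∎
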